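# A Short Proof That Dual Pricing Is Not Incentive Compatible in Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Zhao, and Shen showed that dual pricing is not ex post incentive compatible (EPIC) for network utility maximization, by arguing that every user who receives part of a scarce resource can gain from misreporting. We give a short proof based on one revealed-preference inequality. Consider a user whose individual cap does not bind, and suppose that the competitors whose marginal values equal the price have valuations with negative second derivatives at their allocations. Then truthful reporting is optimal for this user if and only if the price is zero or the user receives nothing. In all other cases, an explicit multiple of the true valuation is a better report. The original proof uses both conditions implicitly, and examples show that neither can be dropped. We also give a three-user counterexample to the EPIC claim for the same authors' multiuser exchange mechanism, and prove that claim for a variant with concave valuations, fixed partners, and fixed nonincreasing subsidies.

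## I. Introduction

### A. Motivation

A network utility maximization (NUM) problem can be solved by announcing a price for the shared resource and adjusting it until demand meets supply. Under *dual pricing*, each user then pays the final price for every unit it receives. The procedure depends on reports that the network center cannot verify, and a user who understates its demand may lower the price.

One example is enough to show that such a manipulation is possible. A network designer needs to know more, namely which users can profit and in which instances. Gao, Zhao, and Shen [1] addressed this question in a general model. The purpose of this paper is to answer it with a simpler argument.

### B. Related Works

Hurwicz [2] observed that market-clearing mechanisms can be manipulated. Ausubel *et al.* [3] studied *demand reduction*, in which a bidder gives up marginal units in order to pay less for the others. This classical trade-off also underlies our proof. Johari and Tsitsiklis [4] analyzed a bandwidth market in which price-anticipating users act as if their marginal values were scaled down. Babaioff *et al.* [5] bounded the welfare loss of the Walrasian mechanism for indivisible goods. In distributed optimization, Tanaka *et al.* [6] exhibited a profitable deviation from dual pricing in a two-user quadratic example, and Xie *et al.* [7] gave an example in a transportation network.

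The closest work is [1]. Its Theorem 1 states that dual pricing is not EPIC. Its Lemma 3 and Remark 1 give the stronger form, which concerns every instance and every user who receives part of a scarce resource. The proof uses three lemmas. A four-case analysis shows that the user can lower the price, and a two-case analysis shows that doing so is profitable. The latter passes to the limit in a ratio of changes in the users' allocations. The idea of lowering the price by scaling the valuation appears in a footnote of [1], and we take it from there.

### C. Our Contributions

First, we prove Theorem 1 of [1] in its stronger form, under the two regularity conditions used in its original proof: the user's cap does not bind, and competitors at the margin have negative second derivatives. We write down one report and bound its gain directly. The proof needs no cases according to which competitors are served. Unlike the usual first-order argument for demand reduction, it does not differentiate the price, the allocation, or the residual supply.

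Second, we show that the stronger form is false if either condition is removed. The statement that dual pricing is not EPIC holds without them.

Third, we examine the other theorem of [1], which concerns the extended subsidized exchange mechanism (ESEM). Its EPIC claim is false as stated. We give a counterexample, and a short proof for a restricted mechanism with concave valuations and with partners and nonincreasing subsidies fixed in advance.

## II. System Model

### A. Valuations and the User-Centric Problem (UCP)

We use the model of [1]. There are $N$ users, a supply $X>0$, and an individual cap $x^{\max}>0$. User $j$ values an amount $z$ at $f_j(z)=v_j(b_j(z))$. The valuation $v_j$ is twice differentiable, strictly concave, and nondecreasing, with $v_j(0)=0$. The objective $b_j$ is twice differentiable, and is either concave or unimodal and concave up to its peak. The UCP is

$$
\max \sum_j f_j(z_j)\quad\text{s.t.}\quad \sum_j z_j\le X,\qquad 0\le z_j\le x^{\max}. \tag{1}
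$$

Let $a_j$ be the smallest maximizer of $f_j$ on $[0,x^{\max}]$. Users with $a_j=0$ want no resource and are omitted. On $[0,a_j]$, the function $b_j$ is concave and strictly increasing, so $f_j$ is strictly concave and strictly increasing. Hence $f_j'$ is continuous and strictly decreasing on $[0,a_j]$, and positive on $[0,a_j)$.

### B. Demand

The *demand* $d_j(p)$ at a price $p\ge0$ is the smallest maximizer of $f_j(z)-pz$ on $[0,x^{\max}]$. It is the inverse of $f_j'$, truncated to $[0,a_j]$. Thus $d_j$ is continuous and nonincreasing, equals $a_j$ at $p=0$, and vanishes for large $p$. Moreover,

$$
d_j(p)>z \iff f_j'(z)>p \qquad (0\le z<a_j), \tag{2}
$$

$$
d_j(p)>0 \implies f_j'(d_j(p))\ge p. \tag{3}
$$

## III. Dual Pricing and Incentive Compatibility

As in [1], a user may report according to any valuation with the properties required of $v_j$, and the outcome is a primal-dual solution of the reported problem. If the reported demands at price zero total at most $X$, the price is zero. Otherwise, it is any positive price at which they total exactly $X$. Such a price exists by continuity. A user $i$ whose reported demand at the final price $p$ is $y$ receives $y$ and has utility $f_i(y)-py$.

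A mechanism is *EPIC* if, in every instance, no user can gain by misreporting while the others are truthful. It is *individually rational* if a truthful user never loses by taking part.

Let $\lambda$ and $x_j=d_j(\lambda)$ denote the price and the allocations under truthful reporting. Then $\lambda>0$ exactly when the resource is scarce, that is, when $\sum_j a_j>X$.

## IV. Truthful Reporting in the UCP: A Short Proof for Dual Pricing

Fix a user $i$, and let all other users be truthful. The two regularity conditions are as follows.

* **(C1)** The cap of user $i$ does not bind: $f_i'(x_i)\le\lambda$.
* **(C2)** Every $j\ne i$ with $f_j'(x_j)=\lambda>0$ has $f_j''(x_j)<0$.

Condition (C1) holds whenever $x_i<x^{\max}$. Condition (C2) holds whenever all $v_j''$ are negative, because $f_j''=v_j''\,(b_j')^2+v_j'\,b_j''$.

For $\lambda>0$, define

$$
J=\{j\ne i: x_j<a_j\},\qquad \mu=\max_{j\in J}f_j'(x_j),
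$$

with $\mu=\lambda$ if $J$ is empty. By (2), $0<\mu\le\lambda$. The set $J$ contains every competitor that is below its cap, since such a competitor has either $x_j=0$ or $f_j'(x_j)=\lambda>0$.

**Lemma 1:** If $\lambda>0$ and (C2) holds, there is a constant $K\ge0$ such that

$$
\sum_{j\ne i}\big(d_j(p)-x_j\big)\le K(\lambda-p)\qquad(0\le p\le\lambda).
$$

*Proof:* See Appendix A.

Lemma 1 says that the competitors absorb at most $K$ units of resource for each unit by which the price falls.

**Theorem 1:** Assume (C1) and (C2).

(a) If $\lambda=0$ or $x_i=0$, truthful reporting is optimal for user $i$.

(b) If $\lambda>0$ and $x_i>0$, it is not. Specifically, take any $\delta>0$ with $d_i(\lambda+\delta)>K\delta$, which holds for all small $\delta$. Let user $i$ report $\beta v_i$, where

$$
\beta=\frac{\mu}{\lambda+\delta}\in(0,1).
$$

Then every resulting outcome has a price $p\in(0,\lambda)$ and gives user $i$ an amount $y\in(0,x_i]$, and

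$$
\big(f_i(y)-py\big)-\big(f_i(x_i)-\lambda x_i\big)\ \ge\ (\lambda-p)(y-K\delta)\ >\ 0. \tag{4}
$$

If some competitor is below its cap, then $y<x_i$.

*Proof:* See Appendix B.

Inequality (4) has a simple reading. The user saves $\lambda-p$ on each of the $y$ units it keeps. It gives up at most $K(\lambda-p)$ units, each of which carried a surplus of at most $\delta$.

**Corollary 1** (Theorem 1 of [1])**:** Dual pricing is not EPIC, for any $N\ge2$.

*Proof:* Example 1 in Section VI satisfies the hypotheses of Theorem 1(b). $\blacksquare$

*Remark 1:* Lemma 3 of [1] is printed without (C1) and (C2), but its proof uses both. It sets $f_i'(x_i)=\lambda$, and it infers a negative second derivative from strict concavity. Examples 2 and 3 show that the printed statement needs these corrections. That proof also takes $\lambda>0$. Accordingly, the borderline case $\sum_j a_j=X$, in which the supply is exhausted at price zero, belongs to part (a).

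## V. Truthful Reporting in the Network-Centric Problem: A Counterexample and a Variant

In the network-centric problem of [1], the center has its own valuation $\nu$. It wants to move the users from the solution of (1) toward a feasible maximizer $\mathbf{x}^\dagger$ of $\nu$. We call users above their targets *sellers* and users below them *buyers*.

In iteration $l$ of ESEM [1, Algorithm 2], each seller $i$ reports its loss $\rho_i$ from giving up a step $\Delta$. Each buyer $j$ reports its gain $\varphi_j$ from receiving that step. Let $\theta_{ij}$ be the increase in $\nu$ that their exchange would cause. For a parameter $\alpha^l$ chosen by the center, put

$$
s_{ij}=\alpha^l\theta_{ij},\qquad \psi_{ij}=s_{ij}+\varphi_j-\rho_i .
$$

The center draws a seller uniformly from those having some $\psi_{ij}>0$, and draws a buyer uniformly. If the drawn pair has $\psi_{ij}>0$, it exchanges the step. The buyer then pays $\rho_i-s_{ij}$, and the seller receives $\varphi_j+s_{ij}$. Users leave on reaching their targets, and the procedure stops if no pair has $\psi_{ij}>0$. The rule for a failed draw is not needed here, because a draw cannot fail when there is only one buyer.

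Theorem 2 of [1] asserts that ESEM is individually rational and EPIC if the subsidies $s_{ij}$ of successive exchanges are nonincreasing. Individual rationality holds, since a truthful user gains $\psi_{ij}>0$ in each of its exchanges. The other claim fails.

**Proposition 1:** There is a three-user instance of ESEM that satisfies the condition on the subsidies and in which a buyer strictly increases its expected utility by misreporting against truthful sellers.

*Proof:* See Appendix C.

A buyer's report does not affect what it pays when matched with a given seller, but it does affect which seller is drawn. Fixing the partners removes this effect.

**Proposition 2:** Suppose that, before any report, the center fixes disjoint seller-buyer pairs and, for each pair, a step and subsidies $s^1\ge\dots\ge s^L$. In round $l\le L$, a pair exchanges with the above transfers if its reported $\psi$ is positive, and otherwise stops permanently. If each $f_j$ is concave on the range of allocations that user $j$ can reach, this mechanism is EPIC and individually rational.

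*Proof:* See Appendix D.

This variant is more restrictive than ESEM, and we make no claim about how close it comes to $\mathbf{x}^\dagger$.

## VI. Examples

In these examples and in Appendix C, $b_j(z)=z$ and $x^{\max}=2$. The valuations are specified on $[0,2]$. Each has $v_j'(2)>0>v_j''(2)$, so an exponential tail extends it to an admissible valuation on $[0,\infty)$.

*Example 1: Profitable scaling.* Let $X=N$ and $v_j(z)=4z-z^2/2$ for all $j$. Then $d_j(p)=4-p$, truncated to $[0,2]$. Hence $x_j=1$ and $\lambda=\mu=3$, both conditions hold, and we may take $K=N-1$. Theorem 1(b) applies for $0<\delta<1/N$. Every user therefore gains by scaling its valuation by any factor in $\big(3N/(3N+1),\,1\big)$.

*Example 2: (C1) cannot be dropped.* Let $X=3$, $v_1(z)=10z-z^2/2$, and $v_2(z)=4z-z^2/2$. The truthful outcome is $(x_1,x_2)=(2,1)$ with $\lambda=3$, and user 1 has utility $12$. Suppose that some report gives user 1 the amount $y$.

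* If $y\le1$, its utility is at most $v_1(1)<12$.
* If $1<y\le2$, the price is $v_2'(3-y)=1+y$, and its utility is $9y-3y^2/2\le12$.

Thus truthful reporting is optimal for user 1, although $\lambda>0$, $x_1>0$, and (C2) holds.

*Example 3: (C2) cannot be dropped.* Let $X=2$, $v_1(z)=5z-z^2$, and $v_2(z)=3z+\big(1-(z-1)^4\big)/4$. Both are strictly concave, but $v_2''(1)=0$. The truthful outcome is $(1,1)$ with $\lambda=3$, and user 1 has utility $1$. Again suppose that some report gives user 1 the amount $y$.

* If $y\ge1$, the price is at least $3$, so its utility is at most $v_1(y)-3y\le1$.
* If $y=1-t$ with $0<t<1$, the price is $3-t^3$, and its utility is $1-t^2+t^3(1-t)<1$.
* If $y=0$, its utility is $0$.

Thus truthful reporting is optimal for user 1, although $\lambda>0$, $x_1>0$, and (C1) holds.

## VII. Conclusion

The failure of truthful reporting under dual pricing follows from one comparison between the saving on the units a user keeps and the surplus on the units it gives up. Under (C1) and (C2), this comparison gives an explicit profitable report to every user who receives a positive amount at a positive price. For the network-centric problem, ESEM can be manipulated through the choice of partner. With concave valuations, fixing the partners and nonincreasing subsidies in advance restores incentive compatibility.

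## Appendix

### A. Proof of Lemma 1

Let $j\in J$. Since $f_j'(z)<f_j'(x_j)\le\lambda$ for $z\in(x_j,a_j]$, the ratio

$$
\frac{z-x_j}{\lambda-f_j'(z)}
$$

is positive and continuous on that interval. As $z\downarrow x_j$, it tends to $0$ or, by (C2), to $-1/f_j''(x_j)$. It is therefore bounded by some $K_j$. If $d_j(p)>x_j$, taking $z=d_j(p)$ and using (3) gives $d_j(p)-x_j\le K_j(\lambda-p)$. Competitors outside $J$ never demand more than $x_j$, so $K=\sum_{j\in J}K_j$ suffices. $\blacksquare$

### B. Proof of Theorem 1

Write $f=f_i$ and $x=x_i$.

**Part (a).** An outcome with price $p\ge\lambda$ cannot help user $i$, since

$$
f(y)-py\le f(y)-\lambda y\le f(x)-\lambda x .
$$

If $p<\lambda$, then $\lambda>0$, so $x=0$. The competitors then demand at least $X$. Hence $y=0$ and the utility is unchanged.

**Part (b).** Every small $\delta>0$ qualifies, because $d_i$ is continuous and $d_i(\lambda)=x>0$. The report $\beta v_i$ is admissible, and its demand at price $p$ is $d_i(p/\beta)$. Let $p$ be a resulting price, and put $y=d_i(p/\beta)$.

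Demand at price zero is unchanged, so $p>0$. At any price of at least $\mu$, each competitor demands at most $x_j$ by (2). At such a price, user $i$ demands at most $d_i(\lambda+\delta)$, which is less than $x$ by (C1) and (3). Part of the supply would remain unsold, so $p<\mu\le\lambda$. Consequently,

$$
p/\beta<\lambda+\delta\qquad\text{and}\qquad y\ge d_i(\lambda+\delta)>K\delta\ge0 .
$$

Both outcomes exhaust the supply, so $x-y=\sum_{j\ne i}(d_j(p)-x_j)$. Every term is nonnegative. If $J\ne\varnothing$, the term of a competitor attaining $\mu$ is positive by (2). Lemma 1 gives

$$
0\le x-y\le K(\lambda-p).
$$

Finally, $y$ maximizes $f(z)-(p/\beta)z$. Comparing it with $z=x$ gives the revealed-preference inequality

$$
f(x)-f(y)\le (p/\beta)(x-y)\le(\lambda+\delta)(x-y).
$$

Therefore

$$
\big(f(y)-py\big)-\big(f(x)-\lambda x\big)\ \ge\ (\lambda-p)y-\delta(x-y)\ \ge\ (\lambda-p)(y-K\delta)\ >\ 0. \qquad\blacksquare
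$$

### C. Proof of Proposition 1

Let $X=3$, $v_1(z)=v_3(z)=10z-z^2$, and $v_2(z)=14z-3z^2$. All marginal values at $z=1$ equal $8$, so $(1,1,1)$ solves (1). Take

$$
\mathbf{x}^\dagger=(0,0,2),\qquad \nu(\mathbf{z})=-5\|\mathbf{z}-\mathbf{x}^\dagger\|^2,\qquad \Delta=1,\qquad \alpha^l=\tfrac12 .
$$

Users 1 and 2 are sellers, with $\rho_1=9$ and $\rho_2=11$. User 3 is the only buyer, and its true gain is $7$. Either exchange lowers the squared distance to $\mathbf{x}^\dagger$ from $3$ to $1$, so both subsidies equal $5$. The buyer reaches its target after one exchange, so the condition on successive subsidies holds trivially.

If the buyer reports $7$, then $\psi_{13}=3$ and $\psi_{23}=1$. Each seller is drawn with probability $1/2$, and the buyer pays $4$ or $6$. Its expected utility gain is $2$.

If the buyer reports $5$, as the admissible valuation $\tfrac57v_3$ prescribes, then $\psi_{13}=1$ and $\psi_{23}=-1$. Seller 1 is drawn with certainty, and the buyer pays $4$. Its utility gain is $3>2$. $\blacksquare$

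### D. Proof of Proposition 2

Fix a pair, and let $\psi^l$ be the value of $\psi$ for its $l$th exchange, computed from the true valuations. This number does not depend on any report. By concavity, the buyer's successive gains are nonincreasing and the seller's successive losses are nondecreasing. Hence $\psi^1\ge\dots\ge\psi^L$.

A user whose partner is truthful gains exactly $\psi^l$ from the $l$th exchange, whatever it reports. Its total gain is thus $\psi^1+\dots+\psi^T$ for some $0\le T\le L$. Truthful reporting collects exactly the positive terms. This sum is the largest possible, and it is nonnegative. $\blacksquare$
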